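# Feature Learning by Fitness Sharing: A Square-Root Law for Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitness-based federated learning (FL) replaces model exchange by a few scalars, one for each shared Gaussian perturbation. Experiments suggest that the number of perturbations need not grow with the model. This paper determines when that stops being true. We study bias-free ReLU networks of width $n$ with Gaussian initialization and inputs uniform on the sphere in $\mathbb R^d$, where $d\ll n\le\mathrm{poly}(d)$.

At every fixed depth, the span of $Q$ isotropic Gaussian perturbations contains a network that fits one ReLU neuron to small constant error if and only if $Q\gtrsim\sqrt{nd}$, up to logarithmic factors. The lower bound holds for every fitness function, local optimizer and learning rate. For one hidden layer and finitely many orthogonal target neurons, we find the exact limiting error when $Q$ lies polynomially between $d^j$ and $d^{j+1}$, with $j\ge1$. For one target neuron, it is the error of the best degree-$j$ polynomial divided by $1+Q^2/(4nd)$.

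The networks attaining these bounds are built with knowledge of the target, and gradient-driven fitness does not find them. With one hidden layer and one gradient step on $B$ inputs per round, it does no better than polynomial approximation until $Q$ reaches $n/(B\,\mathrm{polylog}\,n)$.

## 1 Introduction

Communication is a main cost of FL, because a conventional client uploads as many numbers as the model has parameters. Evolutionary strategies (ES) offer a way around this cost. Nodes that share a random seed can generate the same perturbations and exchange only their scores [2].

EvoFed [1] combines this idea with backpropagation. A client trains locally and scores each perturbed model by its distance to the trained one. This is called Population-Based Gradient Encoding (PBGE). With a population of 128, the method was reported to match federated averaging. After enlarging the network, its authors also suggested that the compression is unaffected by model size.

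If that held in general, arbitrarily large networks could be trained at a fixed communication cost. Convergence bounds for smooth objectives do not settle the question, since they do not say what the network has learned. Networks can outperform kernel methods because their neurons adapt to the target. We therefore ask how many perturbations are needed to obtain this advantage.

The answer comes from a competition between signal and noise. With $Q$ perturbations, a few chosen weights can be raised to $\sqrt Q$ times the noise level of all the others. A neuron whose input and output weights are both raised contributes about $Q/\sqrt d$ to the output. The remaining $n$ neurons contribute noise of size $\sqrt n$. The two balance at $Q\asymp\sqrt{nd}$. We show that no choice of coefficients does substantially better.

**Contributions.** The following results concern the Gaussian-initialized ReLU networks and spherical inputs of Section 4.1.

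- For one hidden layer and orthogonal target neurons, we give the exact limit of the best error in the span of the perturbations (Theorem 1).
- At every fixed depth, we bound the correlation of every network in the span with a high-degree target (Theorem 2). A matching construction (Theorem 3) makes $\sqrt{nd}$ the threshold for fitting one neuron, up to logarithms.
- For one hidden layer and one local step per round, we show that PBGE applied to minibatch gradients has a higher threshold. With batches of size $\Theta(d)$, it is linear in $n$ up to factors of $d$ and $\log n$ (Theorem 4).

## 2 Related Work

**Federated Learning and Evolutionary Strategies.** MeZO [3], CORE [4] and DeComFL [5] have rates governed by the trace or effective rank of the Hessian instead of the parameter count. Recent work studies zeroth-order training through tangent kernels [6, 7], and random search has been found effective near pretrained weights [8]. Our question is at what budget such methods can go beyond a kernel.

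**Training in Random Subspaces.** Li et al. [9] measured the smallest dimension of a random subspace in which a network can be trained, and observed little dependence on width. Larsen et al. [10] related this dimension to the Gaussian width of a sublevel set through Gordon's escape theorem. Theorems 1–3 evaluate this dimension for a feature-learning problem.

**Kernels and Feature Learning.** Random features cannot efficiently approximate one ReLU neuron [11]. With between $d^j$ and $d^{j+1}$ features, they fit only the part of a target of degree at most $j$ [12]. These results concern linear models. They do not apply here, because all weights can move by their own magnitude and the network is nonlinear in the coefficients.

The closest precursor of our scaling is the heuristic analysis of Bayesian networks in [13], where specializing neurons also carries a cost of order $\sqrt{nd}$. The relation between squared weight norms and an $\ell_1$ penalty on neurons is known [14]. Theorem 4(b) uses alignment from small initialization [15].

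## 3 The Span of a Population

Let $\theta'=\theta+\Delta$ be a locally trained model. The PBGE fitness values of a mirrored pair differ by
$$-\|\theta+\sigma\epsilon-\theta'\|^2+\|\theta-\sigma\epsilon-\theta'\|^2=4\sigma\langle\Delta,\epsilon\rangle .$$
Every node then adds a weighted sum of the perturbations to its model.

Let $\epsilon_1,\dots,\epsilon_Q\sim\mathcal N(0,I)$ be all the independent directions used in a run, counting the initialization as one of them. Every global model lies in
$$\mathcal S_Q=\operatorname{span}\{\epsilon_1,\dots,\epsilon_Q\}.$$
This holds for any number of clients and local steps. It also holds under ranking, quantization, top-$k$ selection, momentum and weight decay. A run of $T$ rounds with $N$ mirrored pairs per round has $Q=NT+1$.

Conversely, the span contains a noisy copy of any update that is short enough. The next lemma is an elementary form of coding with shared randomness (compare [16]).

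**Lemma 1.** *Fix $c>0$. Let $\Delta$ be determined by data independent of $\epsilon_1,\dots,\epsilon_N$, where $N\ge2$. There is a vector $Z\sim\mathcal N(0,I)$, independent of those data, with the following property. Whenever $\|\Delta\|\le(1-c)\sqrt N$, the vector $\Delta+Z$ lies in $\operatorname{span}\{\epsilon_i\}$ with conditional probability $1-O(e^{-c'N})$, where $c'>0$ depends only on $c$.*

**Proof.** Write $\Delta=\|\Delta\|e$ with $e$ a unit vector. Let $\chi^2=\sum_i\langle e,\epsilon_i\rangle^2$, and draw an independent $\zeta\sim\mathcal N(0,1)$. With the stated probability, $\|\Delta\|+|\zeta|\le\chi$. In that case choose a unit vector $\mathbf c$ with $\sum_ic_i\langle e,\epsilon_i\rangle=\|\Delta\|+\zeta$. Otherwise choose a fixed unit vector.

The choice does not involve the components $\epsilon_i^\perp$ orthogonal to $e$. Hence $Z=\zeta e+\sum_ic_i\epsilon_i^\perp$ is standard Gaussian given the data. In the first case, $\sum_ic_i\epsilon_i=\Delta+Z$. ∎

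**Partitioning.** Let $\mathcal S_Q^{\rm lay}\supseteq\mathcal S_Q$ be the space in which each layer has its own coefficient vector. It covers partitioning by layer. It also covers every layerwise choice of initialization scale, noise scale and output normalization.

## 4 Feature Learning with a Finite Population

### 4.1 Initial Setup

The input $x$ is uniform on the unit sphere of $\mathbb R^d$. Norms and inner products of functions are those of $L^2$. With $\phi(z)=\sqrt2\max(z,0)$, the network with $L$ hidden layers of width $n$ is
$$y_0=x,\qquad y_\ell=\phi(W_\ell y_{\ell-1})/\sqrt n,\qquad f_\theta(x)=\langle a,y_L\rangle ,$$
where $\theta=(W_1,\dots,W_L,a)$.

For a unit vector $u$, the neuron $\nu_u(x)=\sqrt d\,\phi(\langle u,x\rangle)$ has norm one. The target and the best error in a set $\mathcal S$ are
$$f^*=\sum_{l=1}^r\beta_l\nu_{u_l},\qquad \operatorname{Err}(\mathcal S)=\inf_{\theta\in\mathcal S}\|f_\theta-f^*\|^2 .$$
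The target is fixed before the perturbations are drawn.

For standard Gaussians $z,z'$ with correlation $\rho$, let
$$\Psi(\rho)=\mathbb E\,\phi(z)\phi(z')=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{\pi}=\sum_{k\ge0}b_k\rho^k,\qquad \tau_j=\sum_{k>j}b_k>0 .$$
Then $\tau_j$ is the limiting squared error of the best degree-$j$ polynomial approximation of $\nu_u$. For example, $\tau_1\approx0.182$ and $\tau_2=\tau_3\approx0.023$.

Throughout, $d\to\infty$ with $d\le n\le d^p$ for a fixed integer $p$. The depth $L$ is fixed. So are $r$ and $\beta$, except in Theorem 3. We write w.h.p. for "with probability tending to one".

### 4.2 Exact Error with One Hidden Layer

**Theorem 1.** *Let $L=1$ and let $u_1,\dots,u_r$ be orthonormal. Fix an integer $j\ge1$ and $\eta>0$. Suppose that $d^{j+\eta}\le Q\le d^{j+1-\eta}$ and $Q/\sqrt{nd}\to\alpha\in[0,\infty)$. Then, in probability,*
$$\operatorname{Err}(\mathcal S_Q)\longrightarrow\tau_j\min_{v\in\mathbb R^r}\Big\{\|\beta-v\|_2^2+\frac4{\alpha^2}\|v\|_1^2\Big\},\tag{1}$$
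*where the right side means $\tau_j\|\beta\|_2^2$ if $\alpha=0$. For $f^*=\nu_u$, the limit is $\tau_j/(1+\alpha^2/4)$.*

At $\alpha=0$, the best network in the span has the same limiting error as regression on $Q$ random features [12]. The improvement at $\alpha>0$ measures the gain from feature learning.

### 4.3 Arbitrary Depth

**Theorem 2.** *Fix $k\ge1$. Let $g$ be a deterministic function of norm one, orthogonal to all polynomials of degree below $k$. For any $Q\ge1$, w.h.p. every $\theta\in\mathcal S_Q^{\rm lay}$ satisfies*
$$|\langle f_\theta,g\rangle|\le(\log n)^8\Big(\sqrt{\frac Q{d^k}}+\frac Q{\sqrt{nd}}\Big)\|f_\theta\| .$$

No bound on the weights, or on their distance from initialization, is assumed.

**Theorem 3.** *Let $u_1,\dots,u_r$ be any unit vectors, and let $r,Q\le n$. With probability at least $0.99$,*
$$\operatorname{Err}(\mathcal S_Q)\le C_L\|\beta\|_1^2\Big(\frac{nd}{Q^2}+\frac{rd}Q\Big).$$

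**Corollary 1.** *Let $f^*=\nu_u$ and $n/d\to\infty$, and fix $0<\delta<\tau_p$.*

- *If $Q\ge C_{L,\delta}\sqrt{nd}$, then $\operatorname{Err}(\mathcal S_Q)\le\delta$ with probability at least $0.99$ for large $d$.*
- *If $Q\le\sqrt{nd}/(\log n)^9$, then w.h.p. $\operatorname{Err}(\mathcal S_Q^{\rm lay})>\delta$.*

**Proof.** For the first claim, apply Theorem 3 to $\lceil C_{L,\delta}\sqrt{nd}\rceil\le n$ of the perturbations.

For the second, let $g$ be the normalized part of $\nu_u$ of degree above $p$. Then $\langle\nu_u,g\rangle\to\sqrt{\tau_p}$. A network with error at most $\delta$ has norm at most $2$, so Theorem 2 gives $\langle f_\theta,g\rangle=o(1)$. Its error is then at least $\tau_p-o(1)$, a contradiction. ∎

### 4.4 Gradient-Driven Fitness

We now let the encoded update be a minibatch gradient, as in Algorithm 1 of [1]. In round $t$, the clients together hold $B$ independent uniform inputs $x_{t,1},\dots,x_{t,B}$. Batches may overlap across rounds, but they are independent of the perturbations and the initialization. Starting from $\theta_0=\gamma_{0,0}\epsilon_0$, set
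$$g_t=\sum_{m=1}^BR_{t,m}\nabla_\theta f_{\theta_{t-1}}(x_{t,m}),\qquad 
\theta_t=\gamma_{t,0}\epsilon_0+\sum_{s=1}^t\gamma_{t,s}\sum_{i=1}^N\langle g_s,\epsilon_{s,i}\rangle\epsilon_{s,i}.\tag{2}$$

The scalars $R_{t,m}$ may depend on the data and on all earlier rounds. This allows any loss function and adaptive step sizes. The deterministic scalars $\gamma_{t,s}$ allow schedules, momentum and weight decay. Two-point ES has the same form in the limit of a small perturbation radius. Put $Q=NT+1$.

**Theorem 4.** *Let $L=1$.*

*(a) Let $u_1,\dots,u_r$ be orthonormal, and fix an integer $j\ge1$ and $\eta>0$. Suppose that $Q\le d^{j+1-\eta}$ and $QB\le n/(\log n)^8$. Then each algorithm of the form (2) satisfies, w.h.p.,*
$$\min_{t\le T}\|f_{\theta_t}-f^*\|^2\ge\tau_j\|\beta\|_2^2-o(1).$$

*(b) Let $f^*=\nu_u$ and $\delta>0$. Use the square loss, with a suitable initialization scale and suitable step sizes. For large $d$, the iteration reaches error at most $\delta$ with probability at least $0.99$, using $T=O_\delta(1)$, $B=O_\delta(d)$ and $N=O_\delta(nd)$.*

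The proofs of Theorems 1–4 are in the Supplementary Materials.

## 5 Results and Discussions

**Model size.** When $Q\ll\sqrt{nd}$, the limit in Theorem 1 does not depend on the width. This is consistent with the observations in [1, 9], but the error is then that of a random-feature model. To improve on it, the budget must grow with the width. A one-hidden-layer network of width one fits $\nu_u$ exactly with $d+1$ perturbations, so widening makes this task more expensive.

**Order of features.** The minimizer in (1) is a soft-thresholding of $\beta$. For two neurons with $\beta_1>\beta_2>0$, its second coordinate is nonzero exactly when $\alpha^2>4(\beta_1/\beta_2-1)$.

**Choice of the encoded update.** Take $L=1$, $f^*=\nu_u$, $n=d^6$, $B=O(d)$ and $Q=d^{3.9}$. By Theorem 3, the span contains a network with vanishing error. By Theorem 4, iteration (2) has error at least $\tau_3-o(1)$. In this range the population is large enough, and the obstacle is the update being encoded.

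**Limitations.** The constructions in Theorems 1 and 3 use knowledge of the target. The lower bounds do not cover pretrained initializations, sparse perturbations or partitions finer than a layer. Theorem 4 covers one hidden layer and one local step, and its two parts differ by a factor of $d^2\,\mathrm{polylog}\,n$.

## 6 Conclusion

For Gaussian-initialized ReLU networks of polynomial width, isotropic fitness sharing needs about $\sqrt{nd}$ perturbations before it can accurately fit even one neuron. This order is tight up to logarithms at every fixed depth. With one hidden layer, the transition has the closed form (1), and encoding single small-batch gradients requires a budget nearly linear in the width. Whether several local steps can close the gap between these two budgets remains open.

## References

[1] M. M. Rahimi, H. I. Bhatti, Y. Park, H. Kousar, J. Moon. EvoFed: Leveraging evolutionary strategies for communication-efficient federated learning. arXiv:2311.07485, 2023.

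[2] T. Salimans, J. Ho, X. Chen, S. Sidor, I. Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.

[3] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[4] P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

[5] Z. Li, B. Ying, Z. Liu, C. Dong, H. Yang. Achieving dimension-free communication in federated learning via zeroth-order optimization. ICLR, 2025.

[6] C. Zhang et al. Model evolution under zeroth-order optimization: A neural tangent kernel perspective. arXiv:2603.21169, 2026.

[7] Z. Li, B. Ying, Z. Liu, H. Yang. Learning dynamics of zeroth-order optimization: A kernel perspective. arXiv:2605.03373, 2026.

[8] Y. Gan, P. Isola. Neural thickets: Diverse task experts are dense around pretrained weights. arXiv:2603.12228, 2026.

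[9] C. Li, H. Farkhoor, R. Liu, J. Yosinski. Measuring the intrinsic dimension of objective landscapes. ICLR, 2018.

[10] B. Larsen, S. Fort, N. Becker, S. Ganguli. How many degrees of freedom do we need to train deep networks: A loss landscape perspective. ICLR, 2022.

[11] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

[12] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Annals of Statistics, 2021.

[13] N. Rubin, O. Davidovich, Z. Ringel. Mitigating the curse of detail: Scaling arguments for feature learning and sample complexity. Preprint, 2025.

[14] B. Neyshabur, R. Tomioka, N. Srebro. In search of the real inductive bias. arXiv:1412.6614, 2014.

[15] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

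[16] M. Havasi, R. Peharz, J. M. Hernández-Lobato. Minimal random code learning. ICLR, 2019.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[20] K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.

# Supplementary Materials

## A Preliminaries

Constants $c,C>0$ may depend on the fixed parameters. We use the following standard results.

- **Gaussian concentration [17].** A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\Lambda t$ with probability at most $2e^{-ct^2}$. An $m\times m'$ standard Gaussian matrix has expected operator norm at most $\sqrt m+\sqrt{m'}$.
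- **Lower tail [18].** For $\mu_i\ge0$ and independent standard Gaussians $a_i$, we have $\mathbb P(\sum\mu_ia_i^2<\sum\mu_i-2\|\mu\|_2\sqrt t)\le e^{-t}$.
- **Matrix Chernoff [19].** Let $X_i$ be independent positive semidefinite $B\times B$ matrices of norm at most $M$, and let $\mu=\lambda_{\min}(\sum\mathbb EX_i)$. Then $\mathbb P(\lambda_{\min}(\sum X_i)\le\mu/2)\le Be^{-\mu/(8M)}$.

### A.1 Spherical Harmonics

The facts in this subsection are in [12, 20]. The harmonics of degree $k$ form a space of dimension $D_k$, which increases with $k$. For fixed $k$, $D_k\asymp d^k$. A rotation-invariant kernel acts on this space as a scalar. If the kernel is positive semidefinite, the scalar is at most its trace divided by $D_k$.

Let $b_{k,d}$ be the squared norm of the degree-$k$ part of $\nu_u$. Then $\sum_kb_{k,d}=1$ and $b_{k,d}\to b_k$. Both vanish for odd $k\ge3$, and $b_k>0$ otherwise. Since $\Psi''(\rho)=1/(\pi\sqrt{1-\rho^2})$, we have $b_k\ge ck^{-5/2}$ for even $k\ge2$.

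The degree-$k$ parts of $\nu_u$ and $\nu_{u'}$ have inner product $b_{k,d}P_k(\langle u,u'\rangle)$. Here $P_k(t)=\mathbb E(t+i\sqrt{1-t^2}\,\omega)^k$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base of this power has modulus at most $\min\{1,\sqrt{t^2+\omega^2}\}$. Therefore
$$|P_k(t)|\le t^2+\frac1{d-1}\quad(k\ge2),\qquad |P_k(t)|\le C_j\big(|t|+d^{-1/2}\big)^{j+1}\quad(k>j).\tag{3}$$

### A.2 Reduction to a Net

Assume $Q\le n/(\log n)^8$, and put $q=10(L+1)Q\log n$. Call $\theta\in\mathcal S_Q^{\rm lay}$ *normalized* if the coefficient vector of each layer is a unit vector. By homogeneity, every network in $\mathcal S^{\rm lay}_Q$ or $\mathcal S_Q$ computes a nonnegative multiple of a normalized network from the same space.

Fix an $n^{-2}$-net of the unit sphere of $\mathbb R^Q$ with at most $(3n^2)^Q$ points. A *net point* is a normalized $\theta$ whose coefficient vectors lie in this net. There are at most $e^{q/2}$ net points, and each one is standard Gaussian. Thus any $n$ properties that each fail with probability $O(e^{-2q})$ for a Gaussian network hold at all net points w.h.p.

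In particular, w.h.p. all layers have operator norm at most $3\sqrt n$ at net points. By linearity, the bound is $4\sqrt n$ at all normalized points. Rounding to the net therefore changes each layer by at most $4n^{-3/2}$ in operator norm. It changes $f_\theta$ by at most $Cn^{-3/2}$.

### A.3 The Noise Cannot Be Cancelled

Let $w_i$ be the rows of $W_L$, and let $\psi_i=\phi(\langle w_i,y_{L-1}(\cdot)\rangle)$. For an orthogonal projection $\Pi$ of $L^2$, define
$$G_\Pi=\big[\langle\Pi\psi_i,\Pi\psi_{i'}\rangle/n\big]_{i,i'},\qquad\text{so that}\qquad\|\Pi f_\theta\|^2=a^\top G_\Pi a.$$
Write $\operatorname{tail}_s(G)$ for the sum of all eigenvalues of $G$ except the $s$ largest. This quantity is monotone in the positive semidefinite order, and
$$\operatorname{tail}_s(G)\ge\operatorname{tr}G-\sqrt s\,\|G\|_{\rm HS}.\tag{4}$$
Set $s=\lceil q\log n\rceil$.

**Lemma 2.** *Let $\Pi$ be deterministic. Suppose that $\operatorname{tail}_s(G_\Pi)\ge\kappa^2$ with probability at least $1/2$ for a Gaussian network. Then w.h.p. every net point satisfies $\|\Pi f_\theta\|\ge(1-o(1))(\kappa-C\sqrt{q/n})$.*

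**Proof.** The square root of $\operatorname{tail}_s(G_\Pi)$ is the Hilbert–Schmidt distance from the operator $a\mapsto\Pi\langle a,y_L\rangle$ to the operators of rank at most $s$. It is therefore 1-Lipschitz in $y_L\in L^2$.

On the convex set where all hidden layers have operator norm at most $3\sqrt n$, the function $y_L$ is $C/\sqrt n$-Lipschitz in the hidden weights. Compose with the projection onto this set, whose complement has probability $O(e^{-cn})$. Gaussian concentration then shows that the square root is at least $\kappa'=\kappa-C\sqrt{q/n}$, except with probability $O(e^{-2q})$. We may assume $\kappa'>0$.

Condition on such hidden weights. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G_\Pi$, and put $\mu_i=\min(\lambda_i,\kappa'^2/s)$. Either the first $s$ of the $\mu_i$ all equal $\kappa'^2/s$, or none of the later eigenvalues is truncated. In both cases $\sum\mu_i\ge\kappa'^2$, and so $\|\mu\|_2\le\sum\mu_i/\sqrt s$. The lower tail bound with $t=2q$ gives $a^\top G_\Pi a\ge\kappa'^2(1-\sqrt{8q/s})$, except with probability $e^{-2q}$. ∎

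To verify the hypothesis, condition on the layers below $L$. The $\psi_i$ are then i.i.d. Let $K=\mathbb E\,\psi\otimes\psi$, and suppose $\mathbb E\|\psi\|^4\le C$. For any $\Pi$ determined by the lower layers,
$$\mathbb E\operatorname{tr}G_\Pi=\operatorname{tr}(\Pi K\Pi),\qquad\operatorname{Var}(\operatorname{tr}G_\Pi)\le\frac Cn,\qquad\mathbb E\|G_\Pi\|_{\rm HS}^2\le\|\Pi K\Pi\|_{\rm HS}^2+\frac Cn.\tag{5}$$
By (4), with conditional probability at least $0.9$,
$$\operatorname{tail}_s(G_\Pi)\ge\operatorname{tr}(\Pi K\Pi)-C\sqrt s\,\big(\|\Pi K\Pi\|_{\rm HS}+n^{-1/2}\big).\tag{6}$$

## B Analysis at Arbitrary Depth

### B.1 Proof of Theorem 2

If $Q>n/(\log n)^8$, the claim follows from Cauchy–Schwarz, since $d\le n$. Otherwise we use the net.

**The correlation is small.** For a Gaussian network, condition on $W_2,\dots,W_L$, with operator norms at most $3\sqrt n$. Let $M(W_1)=\mathbb E_x[g(x)y_L(x)]\in\mathbb R^n$, so that $\langle f_\theta,g\rangle=\langle a,M\rangle$. Since $\mathbb Exx^\top=I/d$,
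$$\|M(W_1)-M(W_1')\|\le\frac C{\sqrt n}\big(\mathbb E_x\|(W_1-W_1')x\|^2\big)^{1/2}=\frac C{\sqrt{nd}}\|W_1-W_1'\|_{\rm HS}.$$

The kernel $\mathbb E_{W_1}\langle y_L(x),y_L(x')\rangle$ is rotation invariant, whatever the upper layers are. It is positive semidefinite with trace at most $C$. Its quadratic form at $g$ equals $\mathbb E\|M\|^2$, which is thus at most $C/D_k$.

Apply Gaussian concentration first in $W_1$ and then in $a$. Except with probability $O(e^{-2q})$,
$$|\langle f_\theta,g\rangle|\le C\sqrt q\Big(d^{-k/2}+\sqrt{\frac q{nd}}\Big).\tag{7}$$

**The norm is not small.** Write $y=y_{L-1}$. Let $\rho(x,x')$ be the cosine between $y(x)$ and $y(x')$, taken to be zero if either vanishes. For each $x$, the variable $\|y(x)\|^2$ is a product of $L-1$ independent averages of $n$ i.i.d. variables of mean one. It has bounded moments and variance $O(1/n)$. Hence $\operatorname{tr}K=\mathbb E_x\|y\|^2\in[1/2,2]$ w.h.p. In that case Minkowski's inequality gives $\mathbb E\|\psi\|^4\le C$.

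Two independent inputs satisfy $|\langle x,x'\rangle|\le1/2$, except with probability $2e^{-cd}$. By Bernstein's inequality, each layer maps their cosine to within any fixed tolerance of its image under $\Psi$, except with probability $Ce^{-cn}$. The function $\Psi$ is continuous and maps $[-1,1)$ into $[0,1)$. Therefore $|\rho|\le1-c$, except with probability $n^{-2}$.

Choose an even integer $m$ of order $\log n$ with $\mathbb E\rho^{4m}\le2n^{-2}$. Let $K_m(x,x')=\|y(x)\|\,\|y(x')\|\,\rho^m$. By Cauchy–Schwarz and Markov's inequality, $\|K_m\|_{\rm HS}^2\le C/n$ with probability at least $0.99$.

The kernel of $K$ is $\|y(x)\|\|y(x')\|\Psi(\rho)$, and every term of its power series is positive semidefinite. So $K\succeq b_mK_m$. Also $\operatorname{tr}K_m=\operatorname{tr}K$. By (4),
$$\operatorname{tail}_{\lfloor cn\rfloor}(K)\ge b_m/4 .$$
Let $\Pi$ remove the top $\lfloor cn\rfloor$ eigenvectors of $K$. Then $\operatorname{tr}(\Pi K\Pi)\ge b_m/4$ and $\|\Pi K\Pi\|_{\rm HS}^2\le C/n$.

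We have $G_I\succeq G_\Pi$ and $s\le Cn/(\log n)^6$. Thus (6) gives $\operatorname{tail}_s(G_I)\ge c(\log n)^{-5/2}$ with probability at least $1/2$. Lemma 2, applied to the identity projection, shows that w.h.p. every net point has
$$\|f_\theta\|\ge c(\log n)^{-5/4}.\tag{8}$$

The rounding error $Cn^{-3/2}$ is negligible in (7) and (8). Dividing the two bounds and using homogeneity proves the theorem. ∎

### B.2 Proof of Theorem 3

Constants in this proof depend only on $L$. We may assume that $\beta\ne0$ and that $Q$ exceeds a large constant, since otherwise $\theta=0$ suffices.

Write $\epsilon_1=(W_1^0,\dots,W_L^0,a^0)$ and $R=\sqrt Q/4$. Let $e_1\in\mathbb R^n$ be the unit vector with coordinates $e_{1,l}=\operatorname{sign}(\beta_l)\sqrt{|\beta_l|/\|\beta\|_1}$ for $l\le r$. For $\ell\ge2$, put $e_\ell=W_\ell^0e_{\ell-1}/\sqrt n$.

Define $\Delta$ to be $R|e_{1,l}|u_l$ in row $l$ of the first layer, $Re_L$ in the readout, and zero elsewhere. With probability close to one, $\|\Delta\|^2\le3R^2$. Lemma 1, applied to the other $Q-1$ perturbations, then places $\theta=\epsilon_1+\Delta+Z$ in $\mathcal S_Q$.

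Fix $x$, and let $s_\ell=\langle e_\ell,y_\ell(x)\rangle$. Below, $O(\cdot)$ bounds a root mean square over $\epsilon_1$ and $Z$. The fourth moments of $\|e_\ell\|$ and $\|y_\ell\|$ are bounded, because $R\le\sqrt n$. The noise in each first-layer preactivation is $\mathcal N(0,2)$, and $\|e_1\|_1\le\sqrt r$. Hence
$$s_1=\frac{R\,f^*(x)}{\|\beta\|_1\sqrt{nd}}+O\big(\sqrt{r/n}\big).$$

For $\ell\ge2$, let $w_i^0$ and $z_i$ be the rows of layer $\ell$ in $\epsilon_1$ and $Z$. Then
$$s_\ell=\frac1n\sum_i\langle w_i^0,e_{\ell-1}\rangle\,\phi(\langle w_i^0+z_i,y_{\ell-1}\rangle)=\frac{s_{\ell-1}}{\sqrt2}+O(n^{-1/2}).$$
Indeed, given the lower layers, the summands are i.i.d. Their mean is $s_{\ell-1}/\sqrt2$ by Gaussian integration by parts, and their variance is at most $C\|e_{\ell-1}\|^2\|y_{\ell-1}\|^2$.

The random part of the readout contributes $O(1)$. Therefore
$$f_\theta(x)=\frac{2^{-(L-1)/2}R^2}{\|\beta\|_1\sqrt{nd}}f^*(x)+O\big(R\sqrt{r/n}+1\big).$$
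Rescale $\theta$ so that the coefficient of $f^*$ is one. Averaging the squared error over $x$ and applying Markov's inequality completes the proof. ∎

## C Analysis with One Hidden Layer

Let $H$ be the projection onto degrees above $j$. Put $\tau=\|H\nu_u\|^2$, which tends to $\tau_j$, and $g_l=H\nu_{u_l}/\sqrt\tau$. By (3), the Gram matrix of the $g_l$ is $I+O(1/d)$. Let $U$ be the projection of $\mathbb R^d$ onto the span of the $u_l$. The operator $K$ now has eigenvalue $b_{k,d}/D_k$ in degree $k$.

Call neuron $i$ *specialized* if $\|Uw_i\|>\log^2n$ or $\|w_i\|\notin[\sqrt d/4,4\sqrt d]$.

**Lemma 3.** *Suppose $Q\le\min\{d^{j+1-\eta},\,n/(\log n)^8\}$. Let $\Pi$ project onto the functions of degree above $j$ that are orthogonal to all $g_l$. W.h.p. every net point in $\mathcal S_Q$, with set $J$ of specialized neurons, satisfies*
$$\|\Pi f_\theta\|^2\ge\tau_j-o(1),\qquad\sum_l|\langle f_\theta,g_l\rangle|\le o(1)+\mathbf 1_{J\ne\emptyset}\,\big(\sqrt{\tau_j}+o(1)\big)\frac Q{2\sqrt{nd}} .$$

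**Proof.** We have $\operatorname{tr}(\Pi K\Pi)\ge\tau-r/D_{j+1}$ and $\|\Pi K\Pi\|_{\rm HS}^2\le1/D_{j+1}$. The first claim follows from (6) and Lemma 2.

For the second, put $t_l=\langle w,u_l\rangle/\|w\|$ and
$$M_l(w)=\langle\phi(\langle w,\cdot\rangle),g_l\rangle=\frac{\|w\|}{\sqrt{d\tau}}\sum_{k>j}b_{k,d}P_k(t_l).$$
Then $\langle f_\theta,g_l\rangle=n^{-1/2}\sum_ia_iM_l(w_i)$.

*Neurons outside $J$.* By (3), they satisfy $|M_l(w_i)|\le C(\log^2n/\sqrt d)^{j+1}$. Given $W_1$, their total contribution is Gaussian with at most this standard deviation. At all net points it is therefore at most $C\sqrt q\,(\log^2n/\sqrt d)^{j+1}=o(1)$.

*Neurons in $J$.* The neurons of a Gaussian network are specialized independently, each with probability at most $\exp(-c\log^4n)$. So w.h.p. every net point has $|J|\le s_0=CQ/\log^3n$.

For a fixed set $J$, the map from the coefficient vector to $(a_i,Uw_i)_{i\in J}$ is a standard Gaussian matrix with $(r+1)|J|$ rows and $Q$ columns. By a union bound, w.h.p. its norm is at most $\sqrt Q+C\sqrt{s_0\log n}$ for all sets with $1\le|J|\le s_0$. The same argument applies to the full rows $w_i$, with $d|J|$ rows in the matrix. This gives
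$$\sum_{i\in J}\big(a_i^2+\|Uw_i\|^2\big)\le(1+o(1))Q,\qquad\sum_{i\in J}\|w_i\|^2\le CQd.\tag{9}$$
Consequently,
$$\frac1{\sqrt n}\sum_{i\in J}|a_i|\sum_l|M_l(w_i)|\overset{(a)}\le\sqrt{\frac\tau{nd}}\sum_{i\in J}|a_i|\Big(\|Uw_i\|+\frac{r\|w_i\|}{d-1}\Big)\overset{(b)}\le\sqrt{\frac\tau{nd}}\,\big(1+o(1)\big)\frac Q2 .$$
Here (a) uses the first bound in (3) and $\|w\|\sum_lt_l^2\le\|Uw\|$. Step (b) uses (9), Cauchy–Schwarz and the inequality $2xy\le x^2+y^2$. ∎

### C.1 Lower Bound in Theorem 1

Every network in $\mathcal S_Q$ computes $\gamma f_\theta$ for some normalized $\theta$ and some $\gamma\ge0$. Put $v_l=\gamma\langle f_\theta,g_l\rangle/\sqrt{\tau_j}$. Project the error onto the range of $\Pi$ and onto the span of the $g_l$. We have $\Pi f^*=0$ and $\langle f^*,g_l\rangle\to\sqrt{\tau_j}\beta_l$.

By Lemma 3, the first projection has squared norm at least $\gamma^2(\tau_j-o(1))$. So only bounded $\gamma$ need be considered. For such $\gamma$, uniformly,
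$$\|\gamma f_\theta-f^*\|^2\ge\tau_j\big(\gamma^2+\|\beta-v\|_2^2\big)-o(1).\tag{10}$$
Lemma 3 also gives $\|v\|_1\le\gamma\alpha/2+o(1)$. Minimizing over $\gamma$ and $v$ yields the lower bound in (1).

### C.2 Upper Bound in Theorem 1

Fix $\gamma>0$ and $v$ such that $v=0$ or $\|v\|_1<\gamma\alpha/2$. It suffices to attain error $\tau_j(\gamma^2+\|\beta-v\|_2^2)+o(1)$. Put $f^v=\sum_lv_l\nu_{u_l}$. Reserve $Q_2=\lceil Qd^{-\eta/2}\rceil$ perturbations for a second stage.

**Planting the neurons.** For $l\le r$, let $R_l^2=|v_l|\sqrt{nd}/\gamma$. Let $\Delta$ give neuron $l$ the input weight $R_lu_l$ and the output weight $\operatorname{sign}(v_l)R_l$. Then
$$\|\Delta\|^2=2\|v\|_1\sqrt{nd}/\gamma\le(1-c)(Q-Q_2).$$
By Lemma 1, w.h.p. $\Delta+Z$ lies in the span of the first $Q-Q_2$ perturbations.

For $i>r$, let $(a_i,w_i)$ be the neurons of $Z$, with features $\psi_i$. Their output is $f^\circ=n^{-1/2}\sum_{i>r}a_i\psi_i$.

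**Correcting the low degrees.** Let $P$ project onto the degrees $k\le j$ with $b_k>0$. On its range, $\|K^{-1}\|\le Cd^j$. Define
$$h_0=P(f^*-f^v)/\gamma,\qquad h=h_0-Pf^\circ,\qquad\Delta'_i=n^{-1/2}\langle\psi_i,K^{-1}h\rangle\quad(i>r).$$
Regard $\Delta'$ as an update of the readout. With $\sigma=1/\log d$, apply Lemma 1 to $\Delta'/\sigma$ and the reserved perturbations. This gives an independent Gaussian vector $Z'$. Set
$$\theta=\Delta+Z+\Delta'+\sigma Z'.$$
Let $\tilde\psi_i$ be the features of $Z+\sigma Z'$. Then $\Delta'$ contributes the function $\tilde KK^{-1}h$, where $\tilde K=\frac1n\sum_{i>r}\tilde\psi_i\langle\psi_i,\cdot\rangle$.

Both $\|\psi\|^2=\|w\|^2/d$ and $\mathbb E[\|\tilde\psi\|^2\mid w]$ depend only on $\|w\|$, which is independent of the direction of $w$. Hence, for fixed $h'$ in the range of $P$,
$$\mathbb E\big[(1+\|\tilde\psi\|^2)\langle\psi,K^{-1}h'\rangle^2\big]\le Cd^j\|h'\|^2,\qquad\langle\psi,K^{-1}P\psi\rangle=\frac{\|w\|^2}d\operatorname{rank}P.\tag{11}$$

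For any linear map $A$ that depends only on the hidden weights, averaging over the $a_i$ gives
$$\mathbb E\|Ah\|^2=\mathbb E\|Ah_0\|^2+\frac1n\sum_{i>r}\mathbb E\|AP\psi_i\|^2.$$
We apply this to the map $h\mapsto\Delta'$ and to $(\tilde K-\mathbb E\tilde K)K^{-1}$. In the $i$th term, separate the contribution of neuron $i$ and bound it by the second formula in (11). The other neurons are independent of $\psi_i$ and of each other, so the first formula applies to them. We obtain
$$\mathbb E\|\Delta'\|^2\le C\Big(d^j+\frac{d^{2j}}n\Big),\qquad\mathbb E\|(\tilde K-\mathbb E\tilde K)K^{-1}h\|^2\le C\Big(\frac{d^j}n+\frac{d^{2j}}{n^2}\Big).$$

The hypotheses imply $n\ge cQ^2/d\gg Q\ge d^{j+\eta}$. So the second quantity tends to zero, and w.h.p. $\|\Delta'\|/\sigma\le\sqrt{Q_2}/2$. In particular, w.h.p. $\theta\in\mathcal S_Q$.

The operator $\mathbb E[(\tilde\psi-\psi)\langle\psi,\cdot\rangle]$ is rotation invariant. Taking its trace in degree $k$ shows that it acts there as a scalar of size at most $C\sigma/D_k$. Since $\mathbb E\|h\|^2\le C$, it follows that $\|\tilde KK^{-1}h-h\|\to0$ in probability.

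**The resulting error.** The planted neurons contribute $f^v/\gamma$, up to an error of order $\sqrt{Q/n}$. The random readout on the other neurons contributes $f^\circ$, up to an error of order $\sigma$, because the differences are independent and centered. Thus, up to $o(1)$ in $L^2$ in probability,
$$\gamma f_\theta-f^*=f^v+\gamma f^\circ+\gamma h-f^*=H(f^v-f^*)+\gamma Hf^\circ .$$

The first term has squared norm tending to $\tau_j\|\beta-v\|_2^2$. By (5) and the identity $\operatorname{Var}(a^\top Ga\mid G)=2\|G\|_{\rm HS}^2$, we have $\|Hf^\circ\|^2\to\tau_j$. The cross term is centered, with variance $O(1/D_{j+1})$. Finally, $\gamma f_\theta=f_{\sqrt\gamma\theta}$, which completes the proof. ∎

## D Analysis of Gradient-Driven Fitness

We need a self-normalized bound that holds for step sizes of any magnitude.

**Lemma 4.** *Let $T\le n$. Suppose each $\zeta_s$ is standard Gaussian given the past and given $\omega_s$. With probability at least $1-n^{-5}$, all $t\le T$ satisfy*
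$$\Big|\sum_{s\le t}\omega_s\zeta_s\Big|\le C\sqrt{V_t\log n},\qquad V_t=\sum_{s\le t}\omega_s^2.$$

**Proof.** For each index $s_0$ with $\omega_{s_0}\neq0$ and each integer $0\le i\le2\log_2n+1$, let $\lambda=\pm2^{-i}\sqrt{\log n}/|\omega_{s_0}|$. The process
$$\exp\sum_{s=s_0}^t\big(\lambda\omega_s\zeta_s-\lambda^2\omega_s^2/2\big)$$
is a nonnegative martingale of mean one. By the maximal inequality and a union bound, with the stated probability all these processes stay below $n^8$, and all $|\zeta_s|\le C\sqrt{\log n}$.

Given $t$ with $V_t>0$, take the first $s_0$ with $|\omega_{s_0}|\ge\sqrt{V_t}/n^2$. The earlier terms total at most $C\sqrt{V_t\log n}/n$. Choose $i$ with $2^i|\omega_{s_0}|\in[\sqrt{V_t},2\sqrt{V_t}]$. The remaining sum is at most $8\log n/|\lambda|+|\lambda|V_t/2\le C\sqrt{V_t\log n}$ in absolute value. ∎

### D.1 Proof of Theorem 4(a)

We show that no neuron ever specializes. Condition on the inputs. W.h.p. distinct inputs in a batch have inner product at most $C\sqrt{\log n/d}$ in absolute value.

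**The features of each batch are well conditioned.** Let $Y$ be the $n\times B$ matrix with entries $\phi(\langle w_i,x_{t,m}\rangle)/\sqrt n$. For Gaussian weights and $k=2p+2$, diagonal dominance gives
$$\mathbb EY^\top Y\succeq b_k\big[\langle x_{t,m},x_{t,m'}\rangle^k\big]_{m,m'}\succeq b_kI/2.$$
Discarding the rows of squared norm above $CB\log n/n$ changes this mean by $o(1)$. The matrix Chernoff bound then shows that the least singular value of $Y$ is at least $c$ w.h.p.

That singular value is $\sqrt{2B/n}$-Lipschitz in $W_1$, and $Bq/n\to0$. By Gaussian concentration and the net, w.h.p. it is at least $c/2$ for every batch and every normalized $\theta$.

**Separating noise from drift.** Let $e_s=g_s/\|g_s\|$ and $\chi_s^2=\sum_i\langle e_s,\epsilon_{s,i}\rangle^2$. Rounds with $g_s=0$ contribute nothing and may be ignored. As in Lemma 1, adding an independent $\zeta_s\sim\mathcal N(0,1)$ in direction $e_s$ gives
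$$\sum_i\langle g_s,\epsilon_{s,i}\rangle\epsilon_{s,i}=\|g_s\|\chi_s\,\big(Z_s+(\chi_s-\zeta_s)e_s\big),$$
where $Z_s$ is standard Gaussian given the past and $\chi_s$. W.h.p. $|\chi_s-\zeta_s|\le C\sqrt{N\log n}$ for all $s$.

Fix $t$. Put $Z_0=\epsilon_0$, $\omega_0=\gamma_{t,0}$, $\omega_s=\gamma_{t,s}\|g_s\|\chi_s$ and $V=\sum_{s\le t}\omega_s^2$. Then $V$ is the squared norm of the coefficient vector of $\theta_t$. If $V=0$, the network is zero and satisfies the claim. Otherwise its normalization is
$$\bar\theta_t=\underbrace{V^{-1/2}\sum_{s=0}^t\omega_sZ_s}_{\text{noise}}+\underbrace{V^{-1/2}\sum_{s=1}^t\omega_s(\chi_s-\zeta_s)e_s}_{\text{drift}} .$$

**The noise.** Apply Lemma 4 with a union bound over all $t$, all neurons and all batch inputs $x$. W.h.p. the noise parts of $a_i$, $Uw_i$ and $\langle w_i,x\rangle$ are all $O(\sqrt{\log n})$.

The noise part of $w_i$ has norm $(1+o(1))\sqrt d$. To see this, let $z_s\in\mathbb R^d$ be the corresponding block of $Z_s$, and let $S_m=\sum_{s\le m}\omega_sz_s$. Then
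$$\|S_m\|^2=\sum_{s\le m}\omega_s^2\|z_s\|^2+2\sum_{s\le m}\omega_s\langle S_{s-1},z_s\rangle .$$
W.h.p. $\|z_s\|^2=(1+o(1))d$ uniformly. Lemma 4, with weights $\omega_s\|S_{s-1}\|$, bounds the last sum by $C\sqrt{V\log n}\max_m\|S_m\|$. This first gives $\max_m\|S_m\|\le2\sqrt{dV}$, and then $\|S_t\|^2=(1+o(1))dV$.

**The drift.** We show by induction on $t$ that the drift of each neuron has norm at most one. Suppose this holds before time $t$, and let $s\le t$. At $\bar\theta_{s-1}$, all $a_i$ and $\langle w_i,x_{s,m}\rangle$ are then $O(\sqrt{\log n})$.

By homogeneity, the direction $e_s$ may be computed at $\bar\theta_{s-1}$. There, the block of the gradient belonging to one neuron has norm at most $C\sqrt{\log n/n}\,\|R_s\|_1$, where $R_s=(R_{s,m})_m$. The readout block is $YR_s$, which has norm at least $c\|R_s\|_2$. So each neuron's block of $e_s$ has norm at most $C\sqrt{B\log n/n}$.

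By Cauchy–Schwarz, the drift of a neuron at time $t$ is at most
$$C\sqrt T\cdot\sqrt{N\log n}\cdot\sqrt{B\log n/n}=o(1).$$
This closes the induction.

It follows that the net point nearest to $\bar\theta_t$ has no specialized neuron. Lemma 3 gives $\langle f_{\bar\theta_t},g_l\rangle=o(1)$ for all $l$. Inequality (10), with $v=o(1)$, proves the claim. ∎

### D.2 Proof of Theorem 4(b)

Use plain steps on the minibatch square loss, from an initialization of scale $\sigma_0$. We have
$$\langle f_\theta,\nu_u\rangle=(nd)^{-1/2}\sum_ia_i\|w_i\|\Psi(\cos\vartheta_i),$$
where $\vartheta_i$ is the angle between $w_i$ and $u$. The gradient of this expression, multiplied by $\sqrt{nd}$, acts on each neuron as
$$F(a,w)=\Big(\|w\|\Psi(\cos\vartheta),\ \frac a\pi\Big[(\pi-\vartheta)u+\sin\vartheta\,\frac w{\|w\|}\Big]\Big).$$

**An ideal trajectory.** Start from $z=(0,w)$ with $w\perp u$ and $\|w\|=\sigma_0\sqrt d$, and iterate $z\mapsto z+F(z)$. The angle stays at most $\pi/2$. Since $a'\ge a+\|w\|/\pi$ and $\|w'\|\le\|w\|+\pi a$, we have $a\ge\|w\|/\pi$ after the first step.

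From then on, $w'=A\,w/\|w\|+A'u$ with $0<A\le4a$ and $A'\ge a/2$. Hence
$$\tan\vartheta'\le\frac{\sin\vartheta}{\cos\vartheta+1/8},$$
and the angle tends to zero geometrically. After $T-1=O_\delta(1)$ steps it is at most $\sqrt\delta/4$. The input weight of $F(z)$ makes no larger an angle with $u$.

In the last step add $\kappa F(z)$, with $\kappa$ chosen so that $\kappa F(z)=(a,w)$ satisfies $a\|w\|=\sqrt{d/n}$. Let $\theta^\circ$ consist of these $n$ neurons $\kappa F(z)$. Then $f_{\theta^\circ}=\frac1n\sum_i\nu_{w_i/\|w_i\|}$, which is within $\sqrt\delta/2$ of $\nu_u$. The earlier iterate $z$ is negligible as $\sigma_0\to0$.

**The actual trajectory.** Give each ideal neuron the direction of the component of its actual initial weight orthogonal to $u$. The initial relative Euclidean error is $O(d^{-1/2})$ in probability.

The map $F$ is positively homogeneous, grows at most linearly, and is smooth near each of the finitely many ideal points $z^\circ$. Therefore $\|F(z)-F(z^\circ)\|\le C_T\|z-z^\circ\|$ for all $z$, with $C_T$ independent of $d$ and $\sigma_0$. Each step multiplies the relative error by at most a constant and adds three terms, bounded in probability as follows.

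1. The part of the loss gradient that contains $f_\theta$ is cubic in $\sigma_0$. Its relative size vanishes as $\sigma_0\to0$.
2. For one input, the estimate of $F(a,w)$ has second moment at most $C(\|w\|^2+da^2)$. Minibatching therefore adds $O(\sqrt{d/B})$.
3. In parameter dimension $D=n(d+1)$, we have $\mathbb E\|N^{-1}\sum_i\langle g,\epsilon_i\rangle\epsilon_i-g\|^2=(D+1)\|g\|^2/N$. Encoding therefore adds $O(\sqrt{nd/N})$.

Take $B/d$ and $N/(nd)$ to be large constants, and take $\sigma_0$ small. With probability at least $0.99$, the final relative error is then below any prescribed constant. Finally,
$$\|f_\theta-f_{\theta^\circ}\|\le C\,\frac{(\|\theta\|+\|\theta^\circ\|)\,\|\theta-\theta^\circ\|}{\sqrt{nd}},\qquad\|\theta^\circ\|^2\le C_T\sqrt{nd}.$$
So the actual network is within $\sqrt\delta/2$ of $f_{\theta^\circ}$, and its squared error is at most $\delta$. ∎
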